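\documentclass{elsarticle}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\dt}{\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{Horizon-independent conservation estimates for symplectic Runge-Kutta discretizations of regular optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For analytic initial value problems, symplectic integrators nearly conserve the energy over exponentially long times, while other first integrals may drift. We show that along globally optimal trajectories of a discretized autonomous control problem there is no restriction on the time interval. We assume that the trajectory stays in a region where the problem is uniformly smooth, the costate and control are bounded, and the linearization is uniformly controllable. For a symplectic Runge-Kutta pair with positive weights, order $p$ and step size $\dt$, the Hamiltonian then varies by $O(\dt^p)$, uniformly in the horizon. For analytic data a modified Hamiltonian varies by an exponentially small amount. Smooth first integrals whose flow is periodic and preserves the region vary by $O(\dt^{p/2})$, and this exponent cannot be improved in general. If the region is compact up to periods of the data, and the continuous two-point problems have uniformly regular minimizers, then every Lipschitz first integral with those periods varies by $O(\dt^{p/2}|\log\dt|)$. The estimate for the Hamiltonian can fail for strict local minimizers.
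\end{abstract}

\end{frontmatter}

Liu and Frank \cite{LF} combined the regularized forward-backward sweep of Li et al.~\cite{LCTE} with symplectic Runge-Kutta pairs, and obtained a descent method for the discretized optimal control problem. They observe that symplectic integrators owe their reputation to the conservation of energy and other first integrals in \emph{initial} value problems, and they question how much of this survives in the \emph{boundary} value problems of optimal control. They also suggest that backward error analysis could be informative when the horizon is long. This article takes up that question. We find that optimality makes the conservation properties stronger than they are for initial value problems.

For an analytic initial value problem, a symplectic method of order $p$ conserves the energy up to $O(\dt^p)$ for times $e^{\gamma/\dt}$, as long as the numerical solution stays in a compact set \cite{BG,HL,HLW}. Estimates for all time are available on the invariant tori of nearly integrable problems \cite{Shang,HLW}. Other first integrals can drift linearly, as the Runge-Lenz vector does in the Kepler problem \cite{Ver}. Chyba, Hairer and Vilmart \cite{CHV} applied backward error analysis to Pontryagin's equations, and found a benefit in some control problems and none in others. McLachlan and Offen \cite{MO} studied the preservation of bifurcations in boundary value problems. Bouillard, Faou and Zavidovique \cite{BFZ} used weak KAM theory to control the long-time error in the optimal cost. These works do not bound the drift of first integrals independently of the horizon for non-integrable problems.

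We consider discrete trajectories that are globally optimal between their end points and stay in a \emph{regular} set. Regularity, defined in \S\ref{sec:regular}, adds uniform controllability of the linearization to the usual smoothness and boundedness assumptions. We prove three estimates, with constants independent of the horizon.
\begin{enumerate}
\item The Hamiltonian varies by $O(\dt^p)$. For analytic data a modified Hamiltonian varies by $O(e^{-\gamma/\dt})$ (Theorem \ref{thm:H}).
\item A smooth first integral whose flow is periodic and preserves the regular set varies by $O(\dt^{p/2})$ (Theorem \ref{thm:periodic}).
\item Suppose that the set is compact modulo periods of the data, and that the continuous problem has uniformly regular minimizers between its states. Then \emph{every} locally Lipschitz first integral with those periods varies by $O(\dt^{p/2}|\log\dt|)$ (Theorem \ref{thm:all}).
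\end{enumerate}
No integrability or nonresonance is assumed, and the system may be underactuated.

The closest precedents concern action minimizers of fully actuated, convex Lagrangians. For Lagrangians periodic in time, Mather \cite{Mather} and Fathi (see \cite[Appendix B]{KKS}) bounded the velocity of minimizers, although other orbits can be accelerated indefinitely. Theorem \ref{thm:H} likewise exploits invariance under a shift by one period, here a single time step. Bernstein and Katok \cite{BK} showed that minimal periodic orbits of nearly integrable convex maps stay near the unperturbed tori. Theorem \ref{thm:periodic} is in that spirit. Exact relations between first integrals and minimizers appear in \cite{Zav}. The proof of Theorem \ref{thm:all} uses three known devices: the cutting of corners, as in \cite{Mather}; the rearrangement of arcs in a periodic medium, as in \cite{Burago}; and a comparison of averages over geometrically growing intervals, by which Khanin, Khmelev and Sobolevskii \cite{KKS} bounded the velocity of minimizers by a power of the logarithm of the horizon.

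Section \ref{sec:background} describes the continuous problem and Section \ref{sec:RK} its discretization. The three estimates are proved in Section \ref{sec:analysis}. Section \ref{sec:examples} shows by example that global optimality cannot be weakened to local optimality, and that the exponent $p/2$ is attained. The Appendix verifies hypotheses of the theorems for two classes of problems.

\section{Background}\label{sec:background}
This section fixes the control problem and the assumptions that we make on it.

\subsection{Hamiltonian structure and first integrals}
We minimize
\begin{equation}\label{problem}
 J[u]=\Phi(x(T))+\int_0^T h(x,u)\,dt,\qquad \dot x=f(x,u),\quad x(0)=\xi ,
\end{equation}
where $x\in\R^d$ and $u\in\R^m$. The functions $f$ and $h$ are smooth and independent of time, and $\Phi$ is continuously differentiable. Let $H(x,\lambda,u)=\lambda\cdot f(x,u)-h(x,u)$. We assume that a smooth solution $u=u^*(z)$ of $H_u=0$ is given on an open set $\D$ of points $z=(x,\lambda)$, and we put
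\[
 \Ha(z)=H(x,\lambda,u^*(z)).
\]
An \emph{extremal} is a solution of $\dot x=\Ha_\lambda$, $\dot\lambda=-\Ha_x$, with control $u^*(z)$. A \emph{first integral} is a function on $\D$ that is constant along extremals.

It is useful to carry the accumulated cost as a further variable $y$, and to write $w=(x,\lambda,y)$. For a smooth function $F(z)$, let $S_F^\sigma$ be the flow of
\begin{equation}\label{lift}
 x'=F_\lambda,\qquad \lambda'=-F_x,\qquad y'=\lambda\cdot F_\lambda-F .
\end{equation}
For $F=\Ha$ the last equation is $y'=h$, and we write $\varphi^t=S^t_\Ha$. Consider the one-form
\[
 \omega=dy-\lambda\cdot dx .
\]
The vector field $Y$ of \eqref{lift} is characterized by $\omega(Y)=-F$ and $d\omega(Y,\cdot)=dF$. By Cartan's formula it preserves $\omega$. Conversely, a vector field $Y$ that preserves $\omega$ and is independent of $y$ has the form \eqref{lift}, with $F=-\omega(Y)$.

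\subsection{Regular sets}\label{sec:regular}
Along the extremal starting at $z$, let $Z(t',t)$ be the transition matrix of $\dot e=f_xe$ from time $t$ to time $t'$. Define the controllability Gramian
\[
 Q(z)=\int_0^1B(t)B(t)^T\,dt,\qquad B(t)=Z(1,t)f_u(x(t),u(t)).
\]
We call $\K\subset\D$ \emph{regular} if the extremals starting in $\K$ exist for $0\le t\le1$ and the following conditions hold for some $r>0$.
\begin{itemize}
\item[(R1)] The $r$-neighbourhood $\Nb$ of these extremal arcs lies in $\D$. On $\Nb$, the costate $\lambda$, the function $u^*$ and each derivative of $u^*$ are bounded. The functions $f$, $h$ and each of their derivatives are bounded on the $r$-neighbourhood of $\{(x,u^*(z)):z\in\Nb\}$.
\item[(R2)] $Q(z)\ge rI$ for all $z\in\K$.
\end{itemize}
We call the data \emph{analytic} if $u^*$, $f$ and $h$ have bounded holomorphic extensions to complex neighbourhoods of fixed width of the sets in (R1).

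A \emph{period} is a vector $\zeta$ such that $\D$, $f$, $h$ and $u^*$ are invariant under $x\mapsto x+\zeta$. If $\Gamma$ is a discrete group of periods, possibly $\{0\}$, a set is \emph{compact modulo} $\Gamma$ if it is the union of the $\Gamma$-translates of a compact set. Such a subset of $\D$ is regular as soon as its extremal arcs exist and the linearized system is controllable along each of them. Controllability always holds for a system $\ddot q=g(q,\dot q)+u$, such as the double well oscillator of \cite{LF}.

\section{Symplectic Runge-Kutta pairs and the modified Hamiltonian}\label{sec:RK}
Let $a_{ij}$ and $b_i>0$, $i,j=1,\dots,s$, be Runge-Kutta coefficients, and let $\dt=T/N$. The discrete problem is to minimize $J^\dt=\Phi(x_N)+y_N-y_0$ over the stage controls, subject to $x_0=\xi$ and
\begin{equation}\label{state}
 X_i=x_n+\dt\sum_ja_{ij}f_j,\qquad x_{n+1}=x_n+\dt\sum_ib_if_i,\qquad y_{n+1}=y_n+\dt\sum_ib_ih_i .
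\end{equation}
Here $f_i=f(X_i,U_i)$ and $h_i=h(X_i,U_i)$, and the stages belong to step $n$. The first order conditions are \cite{Hager,SS,LF}
\begin{equation}\label{adjoint}
 \Lambda_i=\lambda_n+\dt\sum_j\tilde a_{ij}G_j,\qquad \lambda_{n+1}=\lambda_n+\dt\sum_ib_iG_i,\qquad H_u(X_i,\Lambda_i,U_i)=0,
\end{equation}
together with $\lambda_N=-\Phi_x(x_N)$, where $G_i=-H_x(X_i,\Lambda_i,U_i)$ and $\tilde a_{ij}=b_j-b_ja_{ji}/b_i$.

With $U_i=u^*(X_i,\Lambda_i)$, these equations are a symplectic partitioned Runge-Kutta method for the flow $\varphi^t$. We denote its order by $p\ge1$. We denote by $\Psi$ its one-step map $w_n\mapsto w_{n+1}$, which is defined for small $\dt$ by the stage values close to $z_n$.

A \emph{discrete extremal in} $\K$ is an orbit $w_0,\dots,w_N$ of $\Psi$ with all $z_n\in\K$. It is \emph{optimal} if no solution of \eqref{state} joins $x_0$ to $x_N$ in $N$ steps at a cost below $y_N-y_0$. A discrete extremal that minimizes $J^\dt$ is optimal, whatever $\Phi$ may be. Every subarc of an optimal discrete extremal is optimal.

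\subsection{The variational identity}
Vary $x_n$ and the $U_i$ about a solution of \eqref{state}--\eqref{adjoint}, keeping \eqref{state} in force. Expanding the product $\lambda_{n+1}\cdot\delta x_{n+1}$ gives
\begin{multline*}
 \lambda_{n+1}\cdot\delta x_{n+1}-\lambda_n\cdot\delta x_n
 =\dt\sum_ib_i(\Lambda_i\cdot\delta f_i+G_i\cdot\delta X_i)\\
 +\dt^2\sum_{i,j}(b_ib_j-b_ia_{ij}-b_j\tilde a_{ji})\,G_i\cdot\delta f_j .
\end{multline*}
The last sum vanishes by the definition of $\tilde a_{ji}$. Since $H_u=0$, we have $\Lambda_i\cdot\delta f_i+G_i\cdot\delta X_i=\delta h_i$. This yields the well-known identity (cf.~\cite{SS})
\begin{equation}\label{identity}
 \lambda_{n+1}\cdot\delta x_{n+1}-\lambda_n\cdot\delta x_n=\delta(y_{n+1}-y_n).
\end{equation}
In particular, $\Psi$ preserves $\omega$.

\subsection{Backward error analysis including the cost}
We use the following results from \cite[\S IX.1 and \S IX.7]{HLW}. For a partitioned Runge-Kutta method of order $p$ applied to a smooth vector field $Y$, there are vector fields $Y_k$, polynomial in $Y$ and its derivatives, such that one step differs by $O(\dt^{q+1})$ from the time-$\dt$ flow of $Y+\sum_{p\le k<q}\dt^kY_k$. Suppose in addition that $Y$ is bounded and holomorphic on a complex ball about the initial point. Then a truncation index proportional to $1/\dt$ makes the difference $O(\dt e^{-\gamma/\dt})$ for some $\gamma>0$, and the truncated field is $Y+O(\dt^p)$ on a smaller ball. The index and the constants depend only on the method, the radius and the bound.

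\begin{lemma}\label{lem:bea}
Let $\K$ be regular. Let $\eps=\dt^q$ for an integer $q\ge p$ or, for analytic data, let $\eps=e^{-\gamma/\dt}$. There is a function $\tilde\Ha$ with $\tilde\Ha-\Ha=O(\dt^p)$ in $C^2$ near the extremal arcs from $\K$, such that
\begin{equation}\label{bea}
 \Psi^nw=S^{n\dt}_{\tilde\Ha}w+O(\eps),\qquad 0\le n\dt\le1+\dt,
\end{equation}
uniformly for $z$ in a neighbourhood of $\K$ of fixed width. For $q=p$ one may take $\tilde\Ha=\Ha$.
\end{lemma}

\begin{proof}
Apply the quoted results to the vector field $Y$ of $\varphi^t$. The $Y_k$ do not depend on $y$. Suppose that the $Y_j$ with $j<k$ preserve $\omega$, and let $\phi$ be the time-$\dt$ flow of $Y+\sum_{p\le j<k}\dt^jY_j$. Then $\phi=\mathrm{id}+O(\dt)$ and $\Psi=\phi+\dt^{k+1}Y_k+O(\dt^{k+2})$, locally in $C^1$. Both $\Psi$ and $\phi$ preserve $\omega$. Comparing terms of order $\dt^{k+1}$ shows that $Y_k$ preserves $\omega$.

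By induction, every truncated field $\tilde Y$ has the form \eqref{lift} with $\tilde\Ha=-\omega(\tilde Y)$. The local errors are $O(\dt\eps)$, uniformly by (R1), and Gr\"onwall's lemma gives \eqref{bea}.
\end{proof}

The function $\tilde\Ha$ need not be the Hamiltonian of a control problem, so we cannot speak of its optimal trajectories. We use only \eqref{bea}, including its $y$-component.

\section{Conservation analysis}\label{sec:analysis}
All three proofs show that a change in a first integral can be converted into a cheaper discrete trajectory with the same end points.

\subsubsection*{Notation}
Throughout, $\K$ is regular and $\dt\le\dt_0$. The threshold $\dt_0$, the positive constants $c$ and $C$, and the constants in $O(\cdot)$ may depend on the method, the data, the regular sets, the first integral and the index $q$. They do not depend on $\dt$, on $N$ or on the trajectory. Because subarcs inherit optimality, it always suffices to compare $z_N$ with $z_0$.

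A \emph{block} consists of $M=\lceil1/\dt\rceil$ steps and has duration $\ell=M\dt$. We write
\[
 P=\Psi^M,\qquad \bar N=\lfloor N/M\rfloor,\qquad \bar w_j=(\bar x_j,\bar\lambda_j,\bar y_j)=w_{jM}.
\]
Let $V_k(x,x')$ and $V_k^\dt(x,x')$ be the infimal running costs for joining $x$ to $x'$ in time $k\ell$, in the continuous and the discrete problem respectively. Along an optimal discrete extremal,
\begin{equation}\label{optimal}
 V^\dt_{j-i}(\bar x_i,\bar x_j)=\bar y_j-\bar y_i,\qquad i<j .
\end{equation}
The distance from $w$ to $\K$ means the distance from its component $z$.

\subsubsection*{Estimates}
We first bound the cost of moving the end points of a block.

\begin{lemma}\label{lem:ends}
There are $r_1,K>0$ with the following property. If $w$ is within $r_1$ of $\K$, if $w'=Pw$, and if $\|e\|,\|e'\|\le r_1$, then
\begin{equation}\label{ends}
 V_1^\dt(x+e,x'+e')\le y'-y-\lambda\cdot e+\lambda'\cdot e'+K(\|e\|^2+\|e'\|^2).
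\end{equation}
The same inequality holds for $V_1$ when $w'=\varphi^\ell w$.
\end{lemma}

\begin{proof}
For small $r_1$ and $\dt$, the exact and the numerical extremal from $z$ remain at a fixed distance from the boundary of $\Nb$ during one block, and $Q(z)\ge rI/2$. Start \eqref{state} at $x+e$, and add $B(n\dt)^T\eta$ to each stage control of step $n$, where $\eta\in\R^d$. Let $E(e,\eta)$ be the state after $M$ steps, and let $I(e,\eta)$ be the accumulated cost.

Each step is the identity plus $\dt$ times a map with bounded derivatives. By Gr\"onwall's lemma, $E$ and $I$ are therefore defined on a ball of fixed radius, with uniformly bounded first and second derivatives. Differentiating \eqref{state} in the direction $\eta$ gives a consistent discretization of $\delta\dot x=f_x\delta x+f_uB^T\eta$. Hence $E_\eta(0,0)=Q(z)+O(\dt)$, and this matrix has a uniformly bounded inverse. After reducing $r_1$, the implicit function theorem provides $\eta$ with
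\[
 E(e,\eta)=x'+e',\qquad \|\eta\|\le C(\|e\|+\|e'\|).
\]
Summing \eqref{identity} over the block shows that $I(e,\eta)+\lambda\cdot e-\lambda'\cdot E(e,\eta)$ is stationary at the origin. Taylor's theorem now gives \eqref{ends}.

In continuous time, use the control $u(t)+B(t)^T\eta$ and replace \eqref{identity} by $\frac{d}{dt}(\lambda\cdot\delta x)=\delta h$.
\end{proof}

We take $r_1$ so small that Lemma \ref{lem:bea} also applies within distance $r_1$ of $\K$. Define the price of a jump from $w$ to $\hat w$ by
\[
 \pi(w,\hat w)=\lambda\cdot(\hat x-x)-(\hat y-y)+K\|\hat x-x\|^2 .
\]
Suppose that $\hat w_0,\dots,\hat w_k$ lie within $r_1$ of $\K$ and that $\|P\hat w_{j-1}-\hat w_j\|\le r_1$ for each $j$. Applying \eqref{ends} to each block with $e=0$ and concatenating, we obtain
\begin{equation}\label{glue}
 V^\dt_k(\hat x_0,\hat x_k)\le\hat y_k-\hat y_0+\sum_{j=1}^k\pi(P\hat w_{j-1},\hat w_j).
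\end{equation}
Furthermore, if $F$ has bounded first and second derivatives, then \eqref{lift} gives
\begin{equation}\label{price}
 \pi(w,S_F^\delta w)=\delta F(z)+O(\delta^2).
\end{equation}

The next proposition combines these two formulas. We slide the trajectory slowly along the flow of $F$ until it becomes another exact discrete extremal. We follow that extremal for as long as we like, and then slide back.

\begin{proposition}\label{prop:slide}
Let $w_0,\dots,w_N$ be an optimal discrete extremal in $\K$. Let $0<\theta\le C$, and let $0<\eps\le\theta^2$ be sufficiently small. Let $F$ have first and second derivatives bounded by $C$ within distance $r_1$ of $\K$, and write $S^\sigma=S_F^\sigma$. Here $F$, $\theta$ and $\eps$ may depend on $\dt$. Suppose that, for $|\sigma|\le\theta$:
\begin{itemize}
\item[(a)] each $S^\sigma w_n$ is within $r_1/2$ of $\K$, and $|F(z_k)-F(z_n)|\le C\eps$ for $|k-n|\le M$;
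\item[(b)] $\|PS^\sigma w_n-S^\sigma w_{n+M}\|\le C\eps$ for $0\le n\le N-M$;
\item[(c)] there are orbits $(w_n^+)$ and $(w_n^-)$ of $\Psi$, indexed by $0<n<N$, with $\|w_n^\pm-S^{\pm\theta}w_n\|\le C\eps$.
\end{itemize}
Then $F(z_N)-F(z_0)=O(\sqrt\eps)$.
\end{proposition}

\begin{proof}
Let $L=\lceil\theta/\sqrt\eps\,\rceil$, so that
\begin{equation}\label{L}
 \theta/L\le\sqrt\eps,\qquad L\eps\le2\theta\sqrt\eps .
\end{equation}
If $\bar N<2L$, the claim follows from (a). Otherwise fix a sign, and define for $0\le j\le\bar N$
\[
 \sigma_j=\pm\frac\theta L\min\{j,L,\bar N-j\},\qquad
 \hat w_j=\begin{cases}S^{\sigma_j}\bar w_j,&|\sigma_j|<\theta,\\ w^\pm_{jM},&|\sigma_j|=\theta.\end{cases}
\]
Then $\hat w_0=\bar w_0$ and $\hat w_{\bar N}=\bar w_{\bar N}$.

For $L<j\le\bar N-L$ we have $P\hat w_{j-1}=\hat w_j$ exactly, so these jumps have price zero. For the remaining $2L$ indices, (b), (c) and the Lipschitz continuity of $P$ give
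\[
 P\hat w_{j-1}=S^{\sigma_{j-1}}\bar w_j+O(\eps),\qquad \hat w_j=S^{\sigma_j}\bar w_j+O(\eps).
\]
These jumps have size $O(\sqrt\eps)$. Since $F$ is invariant under its own flow, \eqref{price} and \eqref{L} show that
\[
 \pi(P\hat w_{j-1},\hat w_j)=(\sigma_j-\sigma_{j-1})F(\bar z_j)+O(\eps).
\]
By \eqref{optimal} and \eqref{glue}, the sum of all prices is nonnegative. Thus
\[
 0\le\pm\theta\Bigl(\frac1L\sum_{j=1}^LF(\bar z_j)-\frac1L\sum_{j=\bar N-L+1}^{\bar N}F(\bar z_j)\Bigr)+O(L\eps).
\]
Using both signs and \eqref{L}, we find that the two averages differ by $O(\sqrt\eps)$. By (a), they lie within $O(L\eps)=O(\sqrt\eps)$ of $F(z_0)$ and $F(z_N)$ respectively.
\end{proof}

\subsubsection*{Conservation of the Hamiltonian}

\begin{theorem}\label{thm:H}
Let $\K$ be regular and $\dt\le\dt_0$. Every optimal discrete extremal in $\K$, of any length $N$, satisfies
\[
 |\Ha(z_n)-\Ha(z_0)|\le C\dt^p,\qquad 0\le n\le N .
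\]
For each integer $k\ge p$ there is a modified Hamiltonian $\tilde\Ha=\Ha+O(\dt^p)$ with $|\tilde\Ha(z_n)-\tilde\Ha(z_0)|\le C_k\dt^k$ for small $\dt$. For analytic data there is one with
\[
 |\tilde\Ha(z_n)-\tilde\Ha(z_0)|\le Ce^{-\gamma/(2\dt)},\qquad 0\le n\le N .
\]
\end{theorem}

\begin{proof}
Take $\tilde\Ha$ from Lemma \ref{lem:bea}, with $\eps=\dt^{2k}$ or $\eps=e^{-\gamma/\dt}$. We apply Proposition \ref{prop:slide} with $F=\tilde\Ha$ and $\theta=\dt$. For $|\sigma|\le\dt$, the point $S^\sigma w_n$ is within $O(\dt)$ of $\K$. The rest of (a) follows from \eqref{bea}. So does (b), because both $PS^\sigma w_n$ and $S^\sigma Pw_n$ equal $S^{\ell+\sigma}w_n+O(\eps)$. For (c), take
\[
 w_n^\pm=w_{n\pm1}.
\]
Hence $\tilde\Ha$ varies by $O(\sqrt\eps)$. The choice $k=p$ gives the estimate for $\Ha$.
\end{proof}

{\bf Remark.} {\it Symplecticity is used twice. It makes the linear terms in \eqref{ends} exact, and it provides a flow that interpolates both the numerical trajectory and its cost. That flow lets us spread the gain of one time step over many blocks. The interpolation error is paid only while the step is being gained or returned, and this is why the horizon does not appear.}

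{\bf Remark.} {\it Between the first and last $L$ blocks, the competitor is the given trajectory shifted by one step, and nothing is required of that part. Suppose for instance that the controls are restricted to a set $\mathcal U$. Suppose also that an optimal discrete trajectory begins and ends with discrete extremal arcs in $\K$ of duration $3$, whose controls keep a fixed distance from $\partial\mathcal U$. The same proof, with $\eps=\dt^2$ and $L=1$, gives $\Ha(z_N)-\Ha(z_0)=O(\dt)$, however many constrained or singular arcs lie in between.}

\subsubsection*{First integrals with a periodic flow}
The next result applies to the momentum of a circle symmetry, even when the method destroys the symmetry. It also applies to the action variables of an integrable problem, on resonant as well as nonresonant tori.

\begin{theorem}\label{thm:periodic}
Let $\K$ be regular, and let $F$ be a smooth first integral whose first and second derivatives are bounded on $\Nb$. Suppose that the Hamiltonian flow of $F$ is complete in $\D$ and leaves $\K$ invariant. Suppose also that at some time $\theta>0$ it equals $(x,\lambda)\mapsto(x+\zeta,\lambda)$ for a period $\zeta$, possibly zero. Then for $\dt\le\dt_0$, every optimal discrete extremal in $\K$, of any length $N$, satisfies
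\[
 |F(z_n)-F(z_0)|\le C\dt^{p/2},\qquad 0\le n\le N .
\]
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:slide} with $\eps=\dt^p$. Condition (a) follows from the invariance of $\K$ and from \eqref{bea} with $\tilde\Ha=\Ha$.

The map $S^\sigma_F$ preserves $\omega$ and $\Ha$, so it commutes with $\varphi^t$. For $|\sigma|\le\theta$ it is uniformly Lipschitz on small balls centred in $\K$. Since $P=\varphi^\ell+O(\eps)$, condition (b) follows.

The maps $S_F^{\pm\theta}$ preserve both $\omega$ and $\lambda\cdot dx$, so they change $y$ by a locally constant function of $z$. Consecutive points $z_n$ lie in a common ball contained in $\D$, so this function is constant along the trajectory. Since $\zeta$ is a period, $w_n^\pm=S_F^{\pm\theta}w_n$ is an orbit of $\Psi$. This is (c).
\end{proof}

\subsubsection*{Arbitrary first integrals}
The flow of a general first integral need never return to a symmetry of the discrete problem, and a Lipschitz first integral need not have a flow. We compare instead with minimizers of the continuous problem, along which the first integral is exactly constant.

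Let $\Gamma$ be a discrete group of periods, possibly $\{0\}$. Let $\K$ be compact modulo $\Gamma$, and let $\mathcal X$ be its projection onto the state space. We assume:
\begin{itemize}
\item[(G)] For every $R>0$ there is a regular set $\K_R$, compact modulo $\Gamma$, with the following property. If $x,x'\in\mathcal X$, $t\ge1$ and $\|x-x'\|\le Rt$, then the least running cost of joining $x$ to $x'$ in time $t$ is attained by an extremal contained in $\K_R$.
\end{itemize}
This condition does not involve the discretization. It is verified in the Appendix for periodic Tonelli problems and for a class of underactuated ones.

\begin{theorem}\label{thm:all}
Let $\K$ be regular and compact modulo $\Gamma$, and assume (G). Let $F$ be any locally Lipschitz, $\Gamma$-periodic first integral. Then for $\dt\le\dt_0$, every optimal discrete extremal in $\K$, of any length $N$, satisfies
\[
 |F(z_n)-F(z_0)|\le C\dt^{p/2}|\log\dt|,\qquad 0\le n\le N .
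\]
\end{theorem}

\begin{proof}
Put $\eps=\dt^p$ and $F_j=F(\bar z_j)$. Let $R_0$ bound the displacement of the state during a block that starts in $\K$. Choose $D$ such that, for all $x,x'\in\mathcal X$, some $\zeta\in\Gamma$ satisfies $\|x'+\zeta-x\|\le D$. Set $R=3R_0+2D$.

We use Lemmas \ref{lem:bea} and \ref{lem:ends} on the regular set $\K\cup\K_R$. By compactness, $F$ is Lipschitz near this set and its extremal arcs. Hence \eqref{bea} gives
\begin{equation}\label{slow}
 |F(z_k)-F(z_n)|\le C\eps,\qquad |k-n|\le M .
\end{equation}
Since $P=\varphi^\ell+O(\eps)$, the continuous form of Lemma \ref{lem:ends} implies, for $\|e\|,\|e'\|\le r_1/2$,
\begin{equation}\label{block}
 V_1(\bar x_j+e,\bar x_{j+1}+e')\le\bar y_{j+1}-\bar y_j-\bar\lambda_j\cdot e+\bar\lambda_{j+1}\cdot e'+K(\|e\|^2+\|e'\|^2)+C\eps .
\end{equation}
In the other direction, apply \eqref{glue} to a minimizer from (G), sampled at multiples of $\ell$. This gives
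\begin{equation}\label{consistent}
 V_k^\dt(x,x')\le V_k(x,x')+C\eps k,\qquad V_k(x,x')\le Ck,
\end{equation}
whenever $x,x'\in\mathcal X$ and $\|x-x'\|\le Rk$. Both $V_k$ and $V_k^\dt$ are invariant under simultaneous translation of their arguments by $\Gamma$.

\emph{Step 1: a change in $F$ forces a corner.}
Let $0<i<j<\bar N$, $\zeta\in\Gamma$ and $k\ge1$, with $\|\bar x_j+\zeta-\bar x_i\|\le Rk$. We claim that
\begin{multline}\label{corner}
 V_{k+2}(\bar x_{i-1},\bar x_{j+1}+\zeta)\le V_k(\bar x_i,\bar x_j+\zeta)+(\bar y_i-\bar y_{i-1})+(\bar y_{j+1}-\bar y_j)\\
 -c|F_i-F_j|^2+C\eps .
\end{multline}
Let $\mu$ and $\mu'$ be the initial and final costates of a minimizer from (G) for $V_k(\bar x_i,\bar x_j+\zeta)$. As $F$ is a periodic first integral, $F(\bar x_i,\mu)=F(\bar x_j,\mu')$. Therefore
\begin{equation}\label{mismatch}
 |F_i-F_j|^2\le C\bigl(\|\bar\lambda_i-\mu\|^2+\|\mu'-\bar\lambda_j\|^2\bigr).
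\end{equation}
Move the two ends of this minimizer by $e$ and $e'$, using Lemma \ref{lem:ends} on its first and last block. Using \eqref{block}, attach one block from $\bar x_{i-1}$ in front and one block to $\bar x_{j+1}+\zeta$ behind. The total cost exceeds the first three terms on the right of \eqref{corner} by at most
\[
 (\bar\lambda_i-\mu)\cdot e+(\mu'-\bar\lambda_j)\cdot e'+2K(\|e\|^2+\|e'\|^2)+C\eps .
\]
Take $e=-\kappa(\bar\lambda_i-\mu)$ and $e'=-\kappa(\mu'-\bar\lambda_j)$. The costates are bounded, so a sufficiently small fixed $\kappa\in(0,1/(4K)]$ ensures $\|e\|,\|e'\|\le r_1/2$. Now \eqref{mismatch} gives \eqref{corner}.

For $L\ge1$ and $L\le i<j\le\bar N-L$, define
\[
 \Delta(i,j,L)=\sum_{l=0}^{L-1}|F_{i-l}-F_{j+l}|^2 .
\]
Suppose that $\|\bar x_j+\zeta-\bar x_i\|\le R$. Then $\|\bar x_{j+l}+\zeta-\bar x_{i-l}\|\le R(2l+1)$, so we may apply \eqref{corner} $L$ times and then use \eqref{consistent}:
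\begin{multline}\label{nested}
 V^\dt_{2L+1}(\bar x_{i-L},\bar x_{j+L}+\zeta)\le V_1(\bar x_i,\bar x_j+\zeta)+(\bar y_i-\bar y_{i-L})+(\bar y_{j+L}-\bar y_j)\\
 -c\Delta(i,j,L)+C\eps L .
\end{multline}

\emph{Step 2: adjacent intervals.}
Take $j=i+1$ and $\zeta=0$ in \eqref{nested}. By \eqref{optimal}, the left side equals $\bar y_{j+L}-\bar y_{i-L}$. By \eqref{block}, $V_1(\bar x_i,\bar x_j)\le\bar y_j-\bar y_i+C\eps$. Hence
\begin{equation}\label{adjacent}
 \Delta(i,i+1,L)\le C\eps L .
\end{equation}

\emph{Step 3: distant intervals.}
Let $j-i\ge3$. Choose $\zeta,\zeta'\in\Gamma$ with
\[
 \|\bar x_j+\zeta-\bar x_i\|\le D,\qquad \|\bar x_i+\zeta'-\bar x_{j+L}-\zeta\|\le D .
\]
Then $\|\bar x_{j-3}+\zeta'-\bar x_{j+L}\|\le3R_0+2D=R$. Consider the itinerary
\[
 \bar x_{i-L}\ \to\ \bar x_{j+L}+\zeta\ \to\ \bar x_i+\zeta'\ \to\ \bar x_{j-3}+\zeta'\ \to\ \bar x_{j+L},
\]
whose legs take $2L+1$, $1$, $j-i-3$ and $1$ blocks. The total is $j-i+2L$ blocks, the same as for the given trajectory.

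The cost of the first leg is bounded by \eqref{nested}, in which $V_1(\bar x_i,\bar x_j+\zeta)\le C$. The second and fourth legs cost at most $C$, by \eqref{consistent}. For the third leg we use a translate of the given trajectory, at cost $\bar y_{j-3}-\bar y_i\le\bar y_j-\bar y_i+C$. By \eqref{optimal}, the sum of these bounds is at least $\bar y_{j+L}-\bar y_{i-L}$. Therefore
\begin{equation}\label{distant}
 \Delta(i,j,L)\le C(1+\eps L),
\end{equation}
however large $j-i$ may be.

\emph{Step 4: from averages to point values.}
In view of \eqref{slow}, we may assume $\bar N\ge2$. For $1\le L<\bar N$, let $A_L$ be the mean of $F_1,\dots,F_L$, and let $A'_L$ be the mean of $F_{\bar N-L},\dots,F_{\bar N-1}$. By \eqref{adjacent} and the Cauchy-Schwarz inequality, $|A_{2L}-A_L|\le C\sqrt\eps$ whenever $2L<\bar N$. By \eqref{slow}, $|A_{L+1}-A_L|\le C\eps$. The same bounds hold for $A'_L$. Repeated halving of $L$ now gives
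\[
 |A_L-F(z_0)|+|A'_L-F(z_N)|\le C\sqrt\eps\,\log(2L).
\]
If $\bar N\le3/\eps$, take $L=\bar N-1$, for which $A_L=A_L'$. Otherwise take $L=\lfloor1/\eps\rfloor$. Then \eqref{distant}, with $i=L$ and $j=\bar N-L$, gives $|A_L-A_L'|\le C\sqrt\eps$. In both cases $|F(z_N)-F(z_0)|\le C\sqrt\eps\,|\log\eps|$.
\end{proof}

\section{Illustration}\label{sec:examples}
Two examples, both treated analytically, show the limits of the theorems.

\subsection{Drift along a strict local minimizer}
Let $d=m=1$, $f=u$, $h=u^2/2+W(x)$ and $\Phi(x)=-2x$, so that $\Ha=\lambda^2/2-W$. For the symplectic Euler pair, equations \eqref{state}--\eqref{adjoint} read
\[
 x_{n+1}=x_n+\dt u_n,\qquad \lambda_{n+1}=\lambda_n+\dt W'(x_n),\qquad u_n=\lambda_{n+1},\qquad \lambda_N=2 .
\]
For an integer $k\ge1$, take $\dt=1/k$, $N=\lceil e^k\rceil$ and $\lambda_n=1+n/N$, and define $u_n$ and $x_n$ accordingly. Let $\chi$ be a smooth function, supported in $(-1/2,1/2)$ and equal to one near zero. Put
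\[
 W_k(x)=\frac1{N\dt}\sum_{n=0}^N(x-x_n)\,\chi\Bigl(\frac{x-x_n}\dt\Bigr).
\]
The summands have disjoint supports. The $j$th derivative of $W_k$ is $O(k^je^{-k})$. Choose the initial states so that the $W_k$ are supported in separated intervals, and let $W=\sum_kW_k$. This is a single smooth problem, for which $\{|\lambda|\le2\}$ is regular.

For each $k$, the sequence $(x_n,\lambda_n)$ solves the discrete equations. Since $W$ is affine near every $x_n$, the cost $J^\dt$ is locally $\frac\dt2\sum_nu_n^2$ plus an affine function of the controls. The solution is therefore a strict local minimizer. Near it the costate does not depend on the control, and the regularized sweep of \cite{LF} reduces to
\[
 u_n\mapsto\frac{\lambda_{n+1}+\rho u_n}{1+\rho}.
\]
So the solution is also an attracting fixed point for every $\rho>0$. Nevertheless $\Ha(z_N)-\Ha(z_0)=3/2$ for all $k$. Global optimality in Theorem \ref{thm:H} thus cannot be replaced by strict local optimality.

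\subsection{The exponent $p/2$}
Let $\mathcal R$ be the stability function of the method $\{b_i,a_{ij}\}$, and let $\beta_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$. Assume that $\varsigma\beta$ is positive semidefinite for a sign $\varsigma=\pm1$, and that $1-|\mathcal R(\ii\dt)|^2$ has exact order $\dt^{p+1}$. This holds for the symplectic Euler pair, with $p=1$. It also holds for the pairs generated by the Radau IIA methods, with $p=2s-1$ \cite{HW,Sun}.

Identify $\R^2$ with the complex plane, keeping the real dot product, and consider
\begin{equation}\label{osc}
 f=\ii x+u,\qquad h=\tfrac12|u|^2+\varsigma\,x\cdot u,\qquad \Phi=-\tfrac\varsigma2|x|^2,\qquad \xi=1 .
\end{equation}
Here $u^*=\lambda-\varsigma x$, and extremals satisfy $\dot u^*=\ii u^*$. The Runge-Kutta identity
\[
 |x_{n+1}|^2-|x_n|^2=2\dt\sum_ib_iX_i\cdot f_i-\dt^2\sum_{i,j}\beta_{ij}f_i\cdot f_j
\]
gives
\[
 2J^\dt+\varsigma|x_0|^2=\sum_{n=0}^{N-1}\Bigl(\dt\sum_ib_i|U_i|^2+\dt^2\|f\|_\beta^2\Bigr),\qquad
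 \|f\|^2_\beta=\varsigma\sum_{i,j}\beta_{ij}f_i\cdot f_j .
\]
This is a strictly convex quadratic function of the controls. By rotational symmetry its minimum is $\kappa_N|x_0|^2$, where $\kappa_N\ge0$ and $\kappa_0=0$. The costate is minus the gradient of the remaining optimal cost, so along the minimizer
\[
 u^*(z_n)=-\kappa_{N-n}x_n .
\]

Let $f^0$ denote the stage derivatives for $x_0=1$ and zero control. Then $\dt^2\|f^0\|_\beta^2=\bigl|1-|\mathcal R(\ii\dt)|^2\bigr|$, and $\|f^0\|_\beta^2\le2\|f\|_\beta^2+C\sum_ib_i|U_i|^2$. Hence $c\dt^{p+1}\le\kappa_1\le C\dt^{p+1}$.

In the variables $(x,u^*)$, the inverse of the numerical step is complex linear, with matrix
\[
 e^{-\ii\dt}\begin{pmatrix}1&-\dt\\0&1\end{pmatrix}+O(\dt^{p+1}).
\]
Thus $\kappa_{k+1}$ is obtained from $\kappa_k$ by a M\"obius map. Its value at zero is $\kappa_1$, and its derivative at $\kappa\in[0,1]$ is $1+O(\dt\kappa+\dt^{p+1})$. Consequently,
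\[
 \kappa_{k+1}=\kappa_k+\kappa_1+O(\dt\kappa_k^2+\dt^{p+1}\kappa_k).
\]
For a small fixed $c_0>0$, the increments lie between $\kappa_1/2$ and $2\kappa_1$ as long as $\kappa_k\le c_0\dt^{p/2}$. Let $N$ be the first index with $\kappa_N>c_0\dt^{p/2}$. Then $N=O(\dt^{-1-p/2})$. Since $|x_{n+1}|=(1+O(\dt^{1+p/2}))|x_n|$, the optimal trajectory is uniformly bounded.

Now add an independent oscillator with state $\tilde x$, dynamics $\ii\tilde x+\tilde u$, running cost $|\tilde u|^2/2$, no end cost and initial state $1$. Its optimal control and costate vanish, and its discrete state stays bounded for these $N$ steps. The combined problem has the first integral
\[
 F=\tilde x\cdot u^*-x\cdot\tilde u^* .
\]
The variables $(x,\tilde x,u^*,\tilde u^*)$ are canonical. In them, the flow of $F$ is a $2\pi$-periodic rotation of one oscillator into the other, and closed balls about the origin are invariant regular sets. Condition (G) holds with $\Gamma=\{0\}$, because the minimizers are uniform straight motions in a rotating frame. Theorems \ref{thm:periodic} and \ref{thm:all} therefore both apply, while
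\[
 F(z_N)-F(z_0)=\kappa_N>c_0\dt^{p/2}.
\]
For these methods Theorem \ref{thm:periodic} is sharp, and Theorem \ref{thm:all} is sharp up to the logarithm.

\section{Summary}
We have studied autonomous control problems, discretized with constant step size by a symplectic Runge-Kutta pair with positive weights. Along a globally optimal discrete extremal in a regular set, the Hamiltonian is conserved to the order of the method for all time. First integrals with a periodic flow preserving that set are conserved to half that order. Under compactness modulo periods and condition (G), so is every periodic Lipschitz first integral, up to a factor $|\log\dt|$. We do not know whether this factor is necessary. The estimates are necessary conditions for global optimality, and a converged forward-backward sweep can violate them.

\section*{Appendix}
We verify (G) for two classes of problems. We then describe a case in which the discrete minimizers automatically stay in a regular set.

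\subsubsection*{Periodic Tonelli problems}
Let $f=u$. Let $h$ be periodic in $x$ with respect to a full lattice, superlinear in $u$, and such that $h_{uu}>0$. By Tonelli's theorem, minimizers exist and are extremals \cite{Mather}. Comparison with a straight line bounds their mean cost in terms of $R$. The velocity is therefore bounded at some time, and conservation of $\Ha$ bounds $\lambda$ at all times. Since $f_u=I$, the sets $\{\|\lambda\|\le C\}$ are regular. This proves (G).

\subsubsection*{Damped mechanical systems with force control}
Let $x=(q,v)$ and
\[
 \dot q=v,\qquad \dot v=g(q)-\nu v+u,\qquad h=\tfrac12\|u\|^2+W(q),
\]
where $\nu>0$, and $g$ and $W$ are smooth and periodic with respect to a full lattice in $q$. Consider end points as in (G). Their velocities are bounded, and a competitor with bounded velocity and acceleration costs $O(t)$.

A minimizer exists by the direct method. It is an extremal because the linearization is controllable. Writing $\lambda=(\lambda_q,\lambda_v)$, we have
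\[
 u=\lambda_v,\qquad \lambda_q=\nu u-\dot u,\qquad \ddot u-\nu\dot u=g_q^Tu-W_q .
\]
The last equation has bounded coefficients. By interpolation, on every unit interval $I\subset[0,t]$,
\begin{equation}\label{interp}
 \sup_I\|\lambda\|^2\le C\Bigl(1+\int_I\|u\|^2\Bigr).
\end{equation}
The cost bound and the damping give $\int_0^t(\|u\|^2+\|v\|^2)\le Ct$. So $v$ and $\lambda$ are both bounded at some time, and hence the constant $\Ha$ is bounded.

Put $\psi=u\cdot v-\nu\|v\|^2$. Using $\Ha=\lambda_q\cdot v+u\cdot\dot v-h$ and $u=\dot v+\nu v-g$, we calculate
\[
 \dot\psi=\tfrac32\|\dot v\|^2+\tfrac{\nu^2}2\|v\|^2-\Ha+O(1+\|v\|+\|\dot v\|)\ge c(\|u\|^2+\|v\|^2)-C .
\]
In particular, $\psi$ increases wherever $|\psi|$ exceeds a fixed constant. Hence
\[
 \sup|\psi|\le C+|\psi(0)|+|\psi(t)|\le C(1+\sup\|u\|).
\]
Integrating the lower bound for $\dot\psi$ over unit intervals and using \eqref{interp}, we obtain $\sup\|\lambda\|^2\le C(1+\sup\|u\|)$. As $u=\lambda_v$, this bounds $\lambda$ independently of $t$. The equation for $\dot v$ then bounds $v$. The set $\{\|v\|+\|\lambda\|\le C\}$ is regular and compact modulo the lattice, which proves (G).

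\subsubsection*{An a priori bound for discrete minimizers}
Let $f=u$ and $h=\|u\|^2/2+W(x)$, where $W$ and each of its derivatives are bounded. Let $\|\Phi_x\|\le K_0$. Hamilton's equations are globally Lipschitz, so for small $\dt$ every minimizer of $J^\dt$ is an orbit of $\Psi$.

Put $R_1^2=K_0^2+4\sup|W|+2$. Suppose that $\|\lambda_k\|\le R_1$ for all $k>n$. Then $\|\lambda_n\|\le R_1+1$ for small $\dt$. Theorem \ref{thm:H} applies to the subarc from $n$ to $N$, in the regular set $\{\|\lambda\|\le R_1+1\}$, and gives
\[
 \|\lambda_n\|^2\le K_0^2+4\sup|W|+C\dt^p\le R_1^2 .
\]
By backward induction, the whole trajectory lies in a fixed regular set. For these problems, Theorem \ref{thm:H} therefore holds for every global minimizer and every horizon, with no assumption on the trajectory. If $W$ is periodic with respect to a full lattice, the same is true of Theorem \ref{thm:all}.

\end{document}
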